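# Constant Effects Are Least Favorable in Shift-Share Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exact tests for shift-share designs are derived under constant treatment effects. We let outcomes and treatments be arbitrary functions of the shocks, and study a null that only bounds the IV coefficient comparing any two shock scenarios. For every test with a convex critical value and every shock distribution, worst-case size over this null is the same as under constant effects. With independent symmetric shocks, adding twice the largest sector leverage to the normal critical value makes the null-imposed $t$-test valid for any number of sectors. Without symmetry, we bound excess size in terms of leverage in the realized sample. This bound needs no regularity conditions on potential outcomes and, for bounded shocks, has the optimal rate up to a logarithmic factor.

## 1 Introduction

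A shift-share instrument gives each region a weighted sum of sector shocks, as in Bartik (1991) and Autor, Dorn and Hanson (2013). Inference is hard because a few sectors may account for much of the variation, and because regions may respond to shocks differently, nonlinearly, and through one another.

Adão, Kolesár and Morales (2019; henceforth, AKM) and Borusyak, Hull and Jaravel (2022; henceforth, BHJ) derive standard errors for designs with many small sectors. Borusyak and Hull (2023; henceforth, BH) use randomization inference (RI), which is exact when enough is known about the shock distribution. Alvarez, Ferman and Oliveira (2022; henceforth, AFO) show that a studentized RI test has both kinds of guarantee. The finite-sample results of BH and AFO assume constant effects. AFO allow for heterogeneity only in the limit, in a linear model, and under AKM's restrictions on how effects relate to exposures. These results do not say what a rejection means when sectors are few and effects are not constant.

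In this paper, we answer that question without a model for the outcomes. Any two shock vectors define a causal contrast: the IV coefficient of the changes in outcomes on the changes in treatments between the two scenarios. Our null is that no contrast exceeds $b$. We prove four results.

1. For any test whose critical value is convex in the sector-level residuals, constant effects are least favorable over this null, whatever the shock distribution (Proposition 1).
2. With independent symmetric shocks, an explicit correction gives the AKM–BHJ null-imposed test finite-sample validity. The correction vanishes when sectors are small (Proposition 2).
3. The test of BH and the sign-change test of AFO remain valid if each region responds only to its own instrument. Under general spillovers their size can at most double, and this factor is sharp (Proposition 3).
4. With skewed shocks of unknown distribution, the $t$-statistic obeys a one-sided Berry–Esseen inequality uniformly over the null (Proposition 4).

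The two guarantees sought by AFO, in finite samples and in the limit, thus hold for a single test under arbitrary heterogeneity, nonlinearity and spillovers. They concern the range of the contrasts. They do not concern the average effect, for which no useful guarantee of this generality exists (Remark 3).

Our null builds on Caughey, Dafoe, Li and Miratrix (2023), who show that many Fisher tests of a binary treatment are valid for bounded nulls. Their argument needs the comparison of simulated and observed statistics to be monotone in each unit's effect, which fails for shift-share instruments. For ordered exposures and a known exposure mapping, Huang, Li and Toulis (2025) combine conditional tests on subnetworks. Liu, Shaikh and Zhong (2026), following Zhong (2024), use pairwise comparisons and pay a factor of two. For average effects, Aronow, Chang and Lopatto (2024) give asymptotic results with a binary instrument, and Sudijono, Dobriban and Tchetgen Tchetgen (2026) give finite-sample results with binary outcomes. Berry–Esseen bounds for Student's statistic with independent summands appear in Bentkus, Bloznelis and Götze (1996). In our setting, every summand may depend on every shock.

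## 2 Main results

### 2.1 Setting

There are $N$ units and $J$ sectors. The shock vector $g$ takes values in a Borel set $\mathcal G\subseteq\mathbb R^J$. The instrument is $Z=Sg$, where the fixed exposure matrix $S$ has rows $s_i'$. Potential outcomes and treatments are arbitrary fixed Borel maps $Y,X:\mathcal G\to\mathbb R^N$, and we observe $g$, $Y(g)$ and $X(g)$. Any other randomness is independent of $g$ and is conditioned on.

For two scenarios $u,v\in\mathcal G$, define
$$\mathrm{RF}(u,v)=(Su-Sv)'[Y(u)-Y(v)],\qquad \mathrm{FS}(u,v)=(Su-Sv)'[X(u)-X(v)].$$
The contrast $\theta(u,v)=\mathrm{RF}(u,v)/\mathrm{FS}(u,v)$ involves only causal effects of the shocks, since additive errors cancel. We test
$$H_b:\qquad \mathrm{RF}(u,v)\le b\,\mathrm{FS}(u,v)\quad\text{for all }u,v\in\mathcal G .$$
With positive first stages, $H_b$ says that no contrast exceeds $b$. Three cases help to interpret it.

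* The constant-effects model $Y=bX+\epsilon$ satisfies $H_b$ with equality, for any first stage.
* Suppose $Y_i$ is a unit-specific function of $X_i$, and $X_i$ is a nondecreasing function of $Z_i$. Then each contrast is a convex average of unit-level slopes, with weights proportional to $\Delta Z_i\Delta X_i$. So $H_b$ holds if no slope exceeds $b$.
* Suppose $X=Z$, $Y_i=\beta_iZ_i+\epsilon_i$, and $S$ has full column rank. Then the contrasts lie between the extreme eigenvalues of $(S'S)^{-1}S'\mathrm{diag}(\beta_i)S$. If each unit is exposed to one sector, these eigenvalues are sector-level weighted averages of the $\beta_i$. So $H_b$ allows many individual effects to exceed $b$.

For mean-zero shocks, the estimand $\mathbb E[Z'Y]/\mathbb E[Z'X]$ of AKM and AFO is the first-stage-weighted average of $\theta$ over two independent draws of the shocks.

Define the sector-level residuals $R_b(v)=S'[Y(v)-bX(v)]$, and write $R=R_b(g)$. Call a map $r$ *dissipative* if
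$$(u-v)'[r(u)-r(v)]\le0\quad\text{for all }u,v\text{ in its domain}.\tag{1}$$
Then $H_b$ says exactly that $R_b$ is dissipative. With $\odot$ denoting the entrywise product, put
$$\hat T_1=\frac{g'R}{\|g\odot R\|_2},\qquad \hat\ell=\frac{\|g\odot R\|_\infty}{\|g\odot R\|_2},$$
both set to zero if $g\odot R=0$. Up to the sign of the first stage, $\hat T_1$ is the null-imposed $t$-statistic of AKM, BHJ and AFO. We call $\hat\ell$ the leverage. Its square is the largest share of the variance estimate due to one sector. We write $\bar\Phi=1-\Phi$ for the normal tail, $\phi$ for the normal density, and $z_\alpha=\bar\Phi^{-1}(\alpha)$. Throughout, $0<\alpha<1/2$.

### 2.2 Inference with unrestricted effects in shift-share designs

The usual argument for bounded nulls is not available here. In the linear reduced form, raising $\beta_i$ changes the gap $(Z^*-Z)'Y$ between a simulated and the observed statistic at rate $(Z_i^*-Z_i)Z_i$. This rate has a fixed sign when $Z_i\in\{0,1\}$, but not in general. We work instead with the geometry of the whole rejection region.

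#### 2.2.1 Finite-sample results

**Proposition 1 (Constant effects are least favorable).** *Let $g$ have any distribution, and let $h:\mathbb R^J\to\mathbb R$ be convex. Under $H_b$,*
$$\mathbb P[g'R>h(R)]\ \le\ \sup_{\epsilon\in\mathbb R^N}\mathbb P[g'S'\epsilon>h(S'\epsilon)].$$

The right side is the size of the same test over the models $Y=bX+\epsilon$. These models belong to $H_b$, so the two worst-case sizes are equal. The proof is in Appendix A.1.1.

With a known shock distribution, the test of BH takes $h(w)$ to be the $1-\alpha$ quantile of $g'w$. If $g\sim N(0,\Sigma)$, then $h(w)=z_\alpha(w'\Sigma w)^{1/2}$ is convex. More generally, this quantile is convex whenever $g$ has a log-concave density symmetric about the origin (Lagoa, Li and Sznaier, 2005). In these cases the BH test, unmodified, has level $\alpha$ under $H_b$.

**Remark 1 (The null cannot be enlarged).** Suppose $H_b$ fails. Then the inequality in Proposition 1 fails for some design, some linear $h$, and some outcomes with the same causal effects. See Appendix A.2.

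When the shock distribution is unknown, we propose the following test.

**Algorithm 1**

1. Compute $R=S'(Y-bX)$, and then $\hat T_1$ and $\hat\ell$.
2. Reject $H_b$ if $\hat T_1>z_\alpha+2\hat\ell$.

**Proposition 2 (Finite-sample validity).** *Suppose the shocks are independent and each is symmetric about zero. Under $H_b$, for all $N$, $J$ and $S$,*
$$\mathbb P[\hat T_1>z_\alpha+2\hat\ell\,]\le\alpha .$$

The proof is in Appendix A.1.2. The shocks may have different unknown distributions and need not have moments. The instrument may be arbitrarily weak. Inverting the test gives the confidence set
$$\mathcal C=\big\{b:\ |g'R_b(g)|\le z_{\alpha/2}\|g\odot R_b(g)\|_2+2\|g\odot R_b(g)\|_\infty\big\}.$$

**Corollary 1.** *Let the shocks be as in Proposition 2. Suppose $\underline\theta\,\mathrm{FS}\le\mathrm{RF}\le\bar\theta\,\mathrm{FS}$ for all pairs of scenarios, where $\underline\theta\le\bar\theta$ are finite. Then $\mathcal C$ intersects $[\underline\theta,\bar\theta]$ with probability at least $1-\alpha$.*

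In the second case of Section 2.1, with bounded slopes, $\mathcal C$ therefore meets the closed convex hull of the unit-level effects with probability at least $1-\alpha$. A researcher who assumes $\bar\theta-\underline\theta\le\Delta$ can widen $\mathcal C$ by $\Delta$ on each side and cover all contrasts, and their average, simultaneously.

When sectors are very concentrated, a fixed critical value chosen in advance may be smaller than the corrected one. The proof of Proposition 2 also gives $\mathbb P[\hat T_1>t]\le3.18\,\bar\Phi(t)$ for $t\ge0$. Thus 2.42 can always replace 1.96.

We next turn to the RI tests already in use, whose critical values need not be convex. Let $g,g_1^*,\dots,g_L^*$ be exchangeable. This covers independent draws from the true distribution, sign changes of independent symmetric shocks, and permutations of iid shocks. The BH $p$-value is
$$\hat p=\frac{1+\#\{l\ge1:\ g_l^{*\prime}R\ge g'R\}}{L+1}.$$
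Sign changes leave $\|g\odot R\|_2$ unchanged, so in that case $\hat p$ is also AFO's studentized $p$-value.

**Proposition 3 (Existing RI tests).** *Suppose $H_b$ holds.*

*(i) We have $\mathbb P[\hat p\le\alpha]\le2\alpha$. No smaller factor works for all $J$ and $\alpha$, even with sign changes and outcomes that are linear in the shocks.*

*(ii) Suppose also that $\mathcal G$ is convex, and that $Y_i(v)=y_i(s_i'v)$ and $X_i(v)=x_i(s_i'v)$ for locally bounded Borel functions $y_i,x_i$. Then $\mathbb P[\hat p\le\alpha]\le\alpha$.*

The proof is in Appendix A.1.3.

**Remark 2 (Controls).** Apart from Proposition 3(ii), our results do not tie $S$ to the true response to shocks. Fixed controls can be handled by replacing $S$ with its residual on those controls. With controls, spillovers or sector-specific first stages, the contrasts remain causal quantities. However, they need not be convex averages of unit-level effects, and their range can be wide or unbounded.

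#### 2.2.2 Asymptotic results

We now drop symmetry. Under $H_b$, the vector $R$ need not stabilize and $\hat T_1$ need not be asymptotically normal. Proposition 1 does not apply directly either, because we can no longer condition on the weights $g_j^2$ in the standard error. The danger is that residuals are large exactly in the sectors whose realized shocks are small.

**Assumption 1.** *The shocks are independent with mean zero. For some $k\in(2,\infty]$ there are finite constants $m_j$ such that $\mathbb E|g_j|^{k+1}\le m_j^k\,\mathbb E|g_j|$ if $k<\infty$, or $|g_j|\le m_j$ if $k=\infty$.*

If fourth moments are bounded and variances are bounded away from zero, we can take $k=3$ and a common $m_j$. Define
$$\hat\ell_k=\frac{\max\{\|g\odot R\|_\infty,\ \|m\odot R\|_k\}}{\|g\odot R\|_2},$$
with $\hat\ell_k=\infty$ if the denominator vanishes. Given $m$, this quantity is computed from the realized sample.

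**Proposition 4 (Berry–Esseen bound with unrestricted effects).** *There is an absolute constant $C$ such that, under Assumption 1 and $H_b$, for all $t>0$ and $0<\delta\le1/2$,*
$$\mathbb P[\hat T_1>t,\ \hat\ell_k\le\delta]\ \le\ \bar\Phi(t)+C\Big(1+\frac1t\Big)\,\delta^{k/(k+1)}\sqrt{\log(1/\delta)},$$
*where $k/(k+1)=1$ if $k=\infty$.*

The proof is in Appendix A.1.4. The constant does not depend on $N$, $J$, $S$, the shock distributions or the potential outcomes. Beyond $H_b$, nothing is assumed about outcomes at unrealized shocks. For $k=\infty$ the rate is optimal up to the logarithm, because an equally weighted sum of $\delta^{-2}$ random signs already has excess tail probability of order $\delta$ just below its atoms.

**Corollary 2.** *Consider any sequence of designs satisfying Assumption 1 and $H_b$, with $\hat\ell_k\overset{p}{\to}0$. If $\hat c\overset{p}{\to}z_\alpha$, then $\limsup\mathbb P[\hat T_1>\hat c]\le\alpha$.*

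This covers the AKM–BHJ null-imposed test and Algorithm 1. It covers AFO's sign-change test as $L\to\infty$, since the classical Berry–Esseen theorem puts the sign-change distribution within $C\hat\ell$ of $\Phi$. It also covers their normal and bootstrap versions under the conditions of their Proposition 2. For $k=3$ and bounded $m_j$, the condition $\hat\ell_k\overset{p}{\to}0$ follows from familiar assumptions. With $n_j=\sum_i|s_{ij}|$, it suffices that the residuals $Y_i-bX_i$ are bounded, that $\max_jn_j^2/\sum_jn_j^2\to0$, and that $\|g\odot R\|_2^2/\sum_jn_j^2$ is bounded away from zero in probability.

The correction in Algorithm 1 has no asymptotic cost when sectors are small. Along any sequence of alternatives where $\hat\ell\overset{p}{\to}0$ and $\hat T_1$ has a continuous limit law, its limiting power equals that of the AKM–BHJ null-imposed test.

**Remark 3 (The average effect).** These results have no analogue for $\mathbb E[Z'Y]/\mathbb E[Z'X]$. Even with linear outcomes, equal sectors and random-sign shocks, a level-$\alpha$ test for the average effect under unrestricted heterogeneity has power at most $2\alpha$, for every $J$. See Appendix A.2.

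## 3 Conclusions

Finite-sample inference in shift-share designs does not require constant effects. A test with a convex critical value that is valid under a constant effect $b$ is also valid whenever no IV contrast between shock scenarios exceeds $b$. A rejection is then evidence that some contrast is larger than $b$, whatever the form of heterogeneity, nonlinearity or spillovers.

Adding twice the leverage to the normal critical value gives a test that is valid in finite samples under symmetry. When sectors are small, it is also asymptotically valid without symmetry and as powerful as the usual null-imposed test. We have not computed the constant in Proposition 4, and we do not know whether its logarithmic factor is needed.

## A Appendix

### A.1 Proof of main results

The letters $C$ and $c$ denote positive absolute constants that may change from line to line. Constants implicit in $O(\cdot)$ are also absolute.

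#### A.1.1 Proof of Proposition 1

The convex hull of $R_b(\mathcal G)$ lies in $\{S'\epsilon:\epsilon\in\mathbb R^N\}$, so the following lemma suffices. Its first step adapts the classical extension argument for monotone operators (Minty, 1962; Debrunner and Flor, 1964).

**Lemma 1.** *Let $g$ be a random vector in a Borel set $\mathcal G$, let $r$ be Borel and dissipative on $\mathcal G$, and let $h$ be finite and convex. Then*
$$\mathbb P[g'r(g)>h(r(g))]\le\sup_{w\in\mathrm{conv}\,r(\mathcal G)}\mathbb P[g'w>h(w)].$$

**Proof.** Let $A=\{v\in\mathcal G:v'r(v)>h(r(v))\}$ and $B_w=\{v:v'w>h(w)\}$. Take $v_1,\dots,v_n\in A$, and put $r_l=r(v_l)$ and $M_{il}=v_i'r_l-h(r_l)$. By (1),
$$M_{il}+M_{li}=M_{ii}+M_{ll}-(v_i-v_l)'(r_i-r_l)>0 .$$
Hence $\nu'M\nu>0$ for every probability vector $\nu$. It follows that $\min_\nu\max_\lambda\nu'M\lambda>0$, where $\lambda$ also ranges over probability vectors. By the minimax theorem, some $\lambda$ makes every entry of $M\lambda$ positive. For $w=\sum_l\lambda_lr_l$, convexity gives
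$$v_i'w>\sum_l\lambda_lh(r_l)\ge h(w)\quad\text{for all }i.$$
So every finite subset of $A$ lies in some $B_w$.

Let $P$ be the law of $g$, and let $P_n$ be the empirical law of $n$ independent draws from $P$. Applying the previous step to the draws that fall in $A$,
$$P_n(A)\le\sup_wP_n(B_w)\le\sup_wP(B_w)+\sup_w|P_n(B_w)-P(B_w)|.$$
Each $B_w$ is an open half-space, the empty set or the whole space. The last term therefore tends to zero almost surely, by the Glivenko–Cantelli theorem for half-spaces. Since $P_n(A)\to P(A)$, the lemma follows. ∎

#### A.1.2 Proof of Proposition 2 and Corollary 1

Let $\kappa_j$ be independent uniform signs. Bentkus and Dzindzalieta (2015) prove that, if $\|a\|_2\le1$,
$$\mathbb P\Big[\sum_ja_j\kappa_j\ge x\Big]\le3.18\,\bar\Phi(x)\quad\text{for all }x.\tag{2}$$
We need a version with a shift in place of the factor. It is a one-sided, weighted relative of Tusnády's inequality for the binomial (see Bretagnolle and Massart, 1989).

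**Lemma 2.** *For all $a\in\mathbb R^J$ and $z\ge0$, $\ \mathbb P\big[\sum_ja_j\kappa_j>z\|a\|_2+2\|a\|_\infty\big]\le\bar\Phi(z)$.*

**Proof.** We may assume that all $a_j>0$ and $\|a\|_2=1$. Put $\delta=\|a\|_\infty$, $U=\sum_ja_j\kappa_j$ and $U_j=U-a_j\kappa_j$.

*Step 1: a smoothed sum.* We use the zero-bias coupling of Goldstein and Reinert (1997). Choose an index $j$ with probability $a_j^2$, and multiply the $j$th term of $U$ by an independent uniform variable on $[0,1]$. Call the result $U^*$. Then $U^*$ is symmetric and $|U^*-U|\le\delta$. Conditioning on $U_j$ shows that $\mathbb E[Uf(U)]=\mathbb E f'(U^*)$ for Lipschitz $f$, and that $U^*$ has density
$$\psi(x)=\sum_j\frac{a_j}2\,\mathbb P[x-a_j<U_j\le x+a_j]=\mathbb E[U\mathbf 1\{U>x\}].$$
In particular, $\psi$ is nonincreasing on $[0,\infty)$. The same conditioning gives
$$D(x):=\mathbb E(U-x)_+-\mathbb E(U^*-x)_+=\sum_j\frac{a_j}{4}\,\mathbb E\big(a_j^2-(U_j-x)^2\big)_+ .$$
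Hence $0\le D\le\delta^2\psi/2$.

*Step 2: a differential inequality.* Fix $y\ge0$, and let $f$ be the bounded solution of Stein's equation $f'(x)-xf(x)=\mathbf 1\{x\le y\}-\Phi(y)$. It satisfies $0<f\le\sqrt{2\pi}/4<0.63$ and $|f'|\le1$ (Chen, Goldstein and Shao, 2011, Lemma 2.3). Put $G(x)=xf(x)$. In terms of the Mills ratio $M(x)=\bar\Phi(x)/\phi(x)=\int_0^\infty e^{-xs-s^2/2}ds$,
$$G(x)=-\bar\Phi(y)[1+M'(-x)]\ \ (x\le y),\qquad G(x)=\Phi(y)[1+M'(x)]\ \ (x\ge y).$$
Since $M''>0>M'''$, $G$ is convex to the left of $y$, and concave and increasing to the right. At $y$ its derivative drops by $y$. So the measure $dG'$ is nonnegative on $(-\infty,y)$ and nonpositive on $[y,\infty)$. Its total variation on $[y,\infty)$ is at most $G'(y-)\le y+0.63$. Stein's equation and $\mathbb EU=\mathbb EU^*$ now give
$$\mathbb P[U^*>y]-\bar\Phi(y)=\mathbb EG(U^*)-\mathbb EG(U)=-\int D\,dG'\le\frac{\delta^2}2(y+0.63)\,\psi(y).\tag{3}$$

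*Step 3: the case $\delta(z+\delta+0.63)\le1.1$.* For $0\le y\le z+\delta$, the right side of (3) is at most $0.55\,\delta\psi(y)$. Also,
$$\bar\Phi(y-\delta)-\bar\Phi(y)\ge\phi(y-\delta)\int_0^\delta e^{-ys}ds\ge\delta e^{-y\delta/2}\phi(y-\delta)\ge0.55\,\delta\,\phi(y-\delta),$$
because $e^{-0.55}>0.55$. So $K(y)=\mathbb P[U^*>y]-\bar\Phi(y-\delta)$ satisfies $K\le-0.55\,\delta K'$ almost everywhere on $[0,z+\delta]$. Thus $e^{y/(0.55\delta)}K(y)$ is nonincreasing there. Since $K(0)<0$, we get $K(z+\delta)<0$. Therefore
$$\mathbb P[U>z+2\delta]\le\mathbb P[U^*>z+\delta]\le\bar\Phi(z).$$

*Step 4: the case $\delta(z+\delta+0.63)>1.1$.* For $x\ge0$, the normal hazard rate satisfies $\phi(x)/\bar\Phi(x)\ge\max\{x,0.79\}\ge0.55(x+0.63)$. Integrating over $[z,z+2\delta]$,
$$\log\frac{\bar\Phi(z)}{\bar\Phi(z+2\delta)}\ge1.1\,\delta(z+\delta+0.63)>1.21>\log3.18 .$$
The claim follows from (2). ∎

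**Proof of Proposition 2.** As in Efron (1969), condition on $d=(|g_1|,\dots,|g_J|)$. Then $g$ is distributed as $d\odot\kappa$. The test rejects when $g'R>h(R)$, where
$$h(w)=z_\alpha\|d\odot w\|_2+2\|d\odot w\|_\infty$$
is convex. Lemmas 1 and 2 bound the conditional rejection probability by $\alpha$. Taking $h(w)=t\|d\odot w\|_2$ and using (2) gives $\mathbb P[\hat T_1>t]\le3.18\,\bar\Phi(t)$. ∎

**Proof of Corollary 1.** Let $h$ be as above, with $z_{\alpha/2}$ in place of $z_\alpha$. Both $R_{\bar\theta}$ and $-R_{\underline\theta}$ are dissipative. So, with probability at least $1-\alpha$, we have $g'R_{\bar\theta}\le h(R_{\bar\theta})$ and $g'R_{\underline\theta}\ge-h(R_{\underline\theta})$. On this event, $\bar\theta\in\mathcal C$ if $g'R_{\bar\theta}\ge0$, and $\underline\theta\in\mathcal C$ if $g'R_{\underline\theta}\le0$. Otherwise the affine function $b\mapsto g'R_b$ has a zero in $(\underline\theta,\bar\theta)$, and that zero belongs to $\mathcal C$. ∎

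#### A.1.3 Proof of Proposition 3

Write $g_0^*=g$. For $i=0,\dots,L$, put
$$\hat p_i=\frac{\#\{l\ge0:(g_l^*-g_i^*)'R_b(g_i^*)\ge0\}}{L+1}.$$
These variables are exchangeable, and $\hat p_0=\hat p$.

(i) We use the tournament argument of Barber, Candès, Ramdas and Tibshirani (2021) and Zhong (2024). By (1), for each pair $i\ne l$, either $l$ is counted in $\hat p_i$ or $i$ is counted in $\hat p_l$. Each index also counts itself. If $n$ indices have $\hat p_i\le\alpha$, then $n(n+1)/2\le n\alpha(L+1)$, so $n\le2\alpha(L+1)$. Taking expectations gives the bound. Sharpness is shown in Appendix A.2.

(ii) Define $\Psi(v)=\sum_i\int_0^{s_i'v}[y_i(z)-bx_i(z)]\,dz$. A change of variables, followed by (1), gives
$$\Psi(u)-\Psi(v)=\int_0^1(u-v)'R_b(v+t(u-v))\,dt\le(u-v)'R_b(v).$$
Hence $(L+1)\hat p\ge\#\{l\ge0:\Psi(g_l^*)\ge\Psi(g_0^*)\}$. The variables $\Psi(g_l^*)$ are exchangeable, so this count is at most $\alpha(L+1)$ with probability at most $\alpha$. ∎

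#### A.1.4 Proof of Proposition 4 and Corollary 2

We first treat two-point shocks. Let $x_j$ be independent Bernoulli variables with means $p_j\in(0,1)$. Put $q_j=1-p_j$, $\gamma_j=q_j-p_j$ and $\xi_j=x_j-p_j$. Checking both values of $x_j$ gives
$$\xi_j^2=p_jq_j+\gamma_j\xi_j,\qquad|\xi_j|=\xi_j^2+p_jq_j.\tag{4}$$
Let $V(w)=\sum_jp_jq_jw_j^2$ and $\hat V(w)=\sum_j\xi_j^2w_j^2$. Let $r=r(\xi)$ be dissipative on the support of $\xi$, and write $\sigma=\hat V(r)^{1/2}$.

We will use the following consequence of (1). For any index set $I$, if the coordinates outside $I$ are held fixed, the map $\xi_I\mapsto r_I$ is dissipative.

The first lemma shows that the estimated variance is rarely much too small when the statistic is nonnegative.

**Lemma 3.** *For every $\delta>0$,*
$$\mathbb P\big[\xi'r\ge0,\ \ 0<\|r\|_\infty\le\delta\sigma,\ \ V(r)\ge3\hat V(r)\big]\le Ce^{-c/\delta^2}.$$

**Proof.** We hide a random set of coordinates, in such a way that their conditional skewness is reversed. Let $\rho\in(0,1/4]$ be an absolute constant chosen below, and put
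$$\pi_j=\frac12+\frac{\gamma_j}4\in\Big[\frac14,\frac34\Big],\qquad\zeta_j=x_j-\pi_j,\qquad\eta_j=\rho\,\frac{\xi_j}{\zeta_j}.$$
Then $0<\eta_j\le4\rho|\xi_j|\le1$. Given $x$, include each $j$ in a set $I$ independently with probability $\eta_j$. The odds of $x_j=1$ given $j\in I$ are
$$\frac{p_j\cdot\rho q_j/(1-\pi_j)}{q_j\cdot\rho p_j/\pi_j}=\frac{\pi_j}{1-\pi_j}.$$
So, given $\mathcal F=(I,x_{I^c})$, the $x_j$ with $j\in I$ are independent Bernoulli variables with means $\pi_j$. Define
$$Q_j(a)=\frac{e^{ax_j}}{1-\pi_j+\pi_je^a},\qquad W=\sup_{\lambda>0}\prod_{j\in I}Q_j(\lambda r_j).$$

*Upper bound, given $\mathcal F$.* Let $\Lambda(w)=\sum_{j\in I}\log(1-\pi_j+\pi_je^{w_j})$ and fix $y>1$. Then $W>y$ if and only if $x_I'r_I>h(r_I)$, where
$$h(w)=\inf_{s>0}s\,[\Lambda(w/s)+\log y].$$
This function is finite, since Jensen's inequality gives $h(w)\ge\pi_I'w$. It is convex, as a partial infimum of a jointly convex function (see Nemirovski and Shapiro, 2006). For fixed $w$, Chernoff's bound gives $\mathbb P[x_I'w>h(w)\mid\mathcal F]\le1/y$. By Lemma 1, $\mathbb P[W>y]\le1/y$. Integrating,
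$$\mathbb E\,W^{1-\rho}\le1/\rho.\tag{5}$$

*Lower bound, given $x$.* Fix $x$ in the event of the lemma, and put $a=\rho r/\|r\|_\infty$. Taking $\lambda=\rho/\|r\|_\infty$ and averaging over $I$,
$$\mathbb E[W^{1-\rho}\mid x]\ge\prod_j\big[1+\eta_j(Q_j(a_j)^{1-\rho}-1)\big].$$
We have $|a_j|\le\rho$ and $\log Q_j(a_j)=\zeta_ja_j-\pi_j(1-\pi_j)a_j^2/2+O(|a_j|^3)$. Moreover, $\zeta_j^2-\pi_j(1-\pi_j)=(1-2\pi_j)\zeta_j=-\gamma_j\zeta_j/2$. Therefore
$$Q_j(a_j)^{1-\rho}-1=\zeta_j\big[(1-\rho)a_j-\gamma_ja_j^2/4\big]+O(\rho a_j^2).$$
After multiplication by $\eta_j$, this quantity is $O(\rho|\xi_ja_j|)$. Hence the logarithm of the $j$th factor is
$$\rho\,\xi_j\big[(1-\rho)a_j-\gamma_ja_j^2/4\big]+O(\rho^2|\xi_j|a_j^2).$$
Summing over $j$ and using both identities in (4),
$$\log\mathbb E[W^{1-\rho}\mid x]\ge\rho(1-\rho)\,\xi'a+\frac\rho4\big[V(a)-\hat V(a)\big]-C\rho^2\big[V(a)+\hat V(a)\big].$$
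On the event, $\xi'a\ge0$, $V(a)-\hat V(a)\ge[V(a)+\hat V(a)]/2$, and $\hat V(a)\ge\rho^2/\delta^2$. Choose $\rho$ so that $C\rho\le1/16$. The right side is then at least $\rho^3/(16\delta^2)$. Markov's inequality and (5) complete the proof. ∎

**Lemma 4.** *For $t>0$ and $0<\delta\le1/2$, with $\tau=\sqrt{\log(1/\delta)}$,*
$$\mathbb P[\xi'r>t\sigma,\ \|r\|_\infty\le\delta\sigma]\le\bar\Phi(t)+C(1+1/t)\,\delta\tau.$$

**Proof.** Let $A$ be the intersection of this event with $\{V(r)<3\hat V(r)\}$. By Lemma 3, the part removed has probability at most $C\delta$. We may assume $\mathbb P[A]\ge\delta$. On $A$ we have $\sigma>0$, and $\omega=r/\sigma$ satisfies
$$\xi'\omega>t,\qquad\hat V(\omega)=1,\qquad V(\omega)\le3,\qquad\|\omega\|_\infty\le\delta.$$
Let $\mathcal M$ be the set of probability measures $\mu$ on the finite set $A$ with $\mu\le\mathbb P/\delta$. It is nonempty, compact and convex.

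*Step 1: weighted partial sums.* For fixed $w$ and $y>0$, Bernstein's inequality gives
$$\mathbb P\big[\xi'w>\sqrt{2yV(w)}+y\|w\|_\infty\big]\le e^{-y}.\tag{6}$$
The threshold is convex and positively homogeneous in $w$. Fix an index set $I$ and apply Lemma 1 conditionally on $\xi_{I^c}$. This yields
$$\mathbb P\big[A,\ \xi_I'\omega_I>\sqrt{6y}+\delta y\big]\le e^{-y}.$$
So, under any $\mu\in\mathcal M$, the variable $\xi_I'\omega_I$ is stochastically smaller than $\sqrt{6E}+\delta E$, where $E-\tau^2$ is standard exponential. Hence $\mathbb E_\mu[\xi_I'\omega_I]\le C\tau$.

Now fix $\lambda\in[-\delta,\delta]^J$, and let $I(y)=\{j:\delta-\lambda_j>y\}$. Since $\xi'\omega>0$ on $A$,
$$-\mathbb E_\mu\sum_j\lambda_j\xi_j\omega_j\le\mathbb E_\mu\sum_j(\delta-\lambda_j)\xi_j\omega_j=\int_0^{2\delta}\mathbb E_\mu\big[\xi_{I(y)}'\omega_{I(y)}\big]\,dy\le C\delta\tau.\tag{7}$$

*Step 2: averages of $\omega$ have variance at most about one.* Fix $\mu\in\mathcal M$ and put $\bar\omega=\mathbb E_\mu\omega$. By convexity, $\|\bar\omega\|_\infty\le\delta$ and $V(\bar\omega)\le3$. By (4), $\hat V(\bar\omega)-V(\bar\omega)=\xi'w$ for the fixed vector with entries $w_j=\gamma_j\bar\omega_j^2$. This vector has $V(w)\le3\delta^2$ and $\|w\|_\infty\le\delta^2$. So (6), integrated as in Step 1, gives
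$$\mathbb E_\mu\hat V(\bar\omega)\le V(\bar\omega)+C\delta\tau.$$
Next use (4), the inequality $\bar\omega_j\omega_j\le(\bar\omega_j^2+\omega_j^2)/2$, and (7) with $\lambda_j=\gamma_j\bar\omega_j$:
$$V(\bar\omega)=\mathbb E_\mu\sum_j\xi_j^2\bar\omega_j\omega_j-\mathbb E_\mu\sum_j\gamma_j\bar\omega_j\xi_j\omega_j\le\frac12+\frac12\mathbb E_\mu\hat V(\bar\omega)+C\delta\tau.$$
Combining the last two displays, there is an absolute constant $C_0$ such that $\bar\omega$ belongs to the compact convex set
$$\mathcal W=\{w:\ V(w)\le1+C_0\delta\tau,\ \|w\|_\infty\le\delta\}.$$

*Step 3: one half-space contains most of $A$.* On $\mathcal M\times\mathcal W$, define $F(\mu,w)=\mathbb E_\mu[(\xi'w-t)/\sigma]$, which is affine in each argument. Take $\xi,\tilde\xi\in A$, and mark quantities evaluated at $\tilde\xi$ with a tilde. Divide (1) by $\sigma\tilde\sigma$, and use $\xi'\omega>t$ and $\tilde\xi'\tilde\omega>t$, to get
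$$\frac{\tilde\xi'\omega-t}{\tilde\sigma}+\frac{\xi'\tilde\omega-t}{\sigma}>0 .$$
Integrating against $\mu\otimes\mu$ gives $F(\mu,\bar\omega)>0$. By Step 2 and compactness, $\min_\mu\max_wF>0$. The minimax theorem then provides one $w\in\mathcal W$ with $F(\mu,w)>0$ for all $\mu\in\mathcal M$.

Let $B=A\cap\{\xi'w\le t\}$. If $\mathbb P[B]\ge\delta$, then $\mu=\mathbb P[\,\cdot\mid B]$ belongs to $\mathcal M$ and has $F(\mu,w)\le0$, a contradiction. Therefore
$$\mathbb P[A]\le\delta+\mathbb P[\xi'w>t].$$

*Step 4: normal approximation for the fixed vector $w$.* Let $s^2=V(w)$, which is positive because $F(\mu,0)<0$. The nonuniform Berry–Esseen theorem for independent summands (Bikelis, 1966) states that
$$\big|\mathbb P[\xi'w>t]-\bar\Phi(t/s)\big|\le\frac{C\sum_j\mathbb E|\xi_jw_j|^3}{(s+t)^3}.$$
The right side is at most $C\delta s^2/(s+t)^3\le C\delta/t$. Finally, $s^2\le1+C_0\delta\tau$ and $x\phi(x)$ is bounded, so $\bar\Phi(t/s)\le\bar\Phi(t)+C\delta\tau$. ∎

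**Proof of Proposition 4.** We use the classical representation of a mean-zero law as a mixture of mean-zero two-point laws (see Pinelis, 2009). Let $F_j$ be the law of $g_j$. Given $g$, draw $\tilde g_j$ independently across $j$. If $g_j=0$, set $\tilde g_j=0$. Otherwise, draw $\tilde g_j$ from the probability measure $2|y|F_j(dy)/\mathbb E|g_j|$ on the half-line of sign opposite to $g_j$.

Condition on the unordered pairs $\{g_j,\tilde g_j\}$, and discard the coordinates with $g_j=0$. The remaining shocks are conditionally independent. If the $j$th pair is $\{-y_j^-,y_j^+\}$, put $d_j=y_j^-+y_j^+$. Then $g_j=y_j^+$ with probability $p_j=y_j^-/d_j$, so $g_j=d_j\xi_j$.

The map $r=d\odot R$ is dissipative in $\xi$, with $\xi'r=g'R$ and $\sigma=\|g\odot R\|_2$. Applying Lemma 4 and averaging over the pairs gives, for $0<\delta_0\le1/2$,
$$\mathbb P\big[\hat T_1>t,\ \|(g-\tilde g)\odot R\|_\infty\le\delta_0\sigma\big]\le\bar\Phi(t)+C(1+1/t)\,\delta_0\sqrt{\log(1/\delta_0)}.\tag{8}$$

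Put $\delta_1=\delta^{k/(k+1)}\ge\delta$. If $\delta_1>1/4$, the proposition is trivial for large $C$. Otherwise, consider the event $\hat\ell_k\le\delta$, which depends only on $g$. On it, $\|g\odot R\|_\infty\le\delta_1\sigma$. If $k=\infty$, we also have $\|\tilde g\odot R\|_\infty\le\delta_1\sigma$. If $k<\infty$, Assumption 1 gives $\mathbb E[|\tilde g_j|^k\mid g]\le2m_j^k$, and so
$$\mathbb P\big[\|\tilde g\odot R\|_\infty>\delta_1\sigma\mid g\big]\le\frac{2\|m\odot R\|_k^k}{(\delta_1\sigma)^k}\le2(\delta/\delta_1)^k=2\delta_1 .$$
In both cases, (8) with $\delta_0=2\delta_1$ proves the proposition. ∎

**Proof of Corollary 2.** For $0<t<z_\alpha$ and $0<\delta\le1/2$,
$$\mathbb P[\hat T_1>\hat c]\le\mathbb P[\hat c<t]+\mathbb P[\hat\ell_k>\delta]+\mathbb P[\hat T_1>t,\ \hat\ell_k\le\delta].$$
The first two terms vanish along the sequence. Apply Proposition 4 to the third, and then let $\delta\downarrow0$ and $t\uparrow z_\alpha$. ∎

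### A.2 Examples showing sharpness

**The null in Remark 1.** Suppose $(u-v)'\Delta>0$, where $\Delta=R_b(u)-R_b(v)$. Subtract from $Y$ the average of $Y-bX$ over $u$ and $v$. This constant vector changes no causal effect, and the new residuals at $u$ and $v$ are $\Delta/2$ and $-\Delta/2$. Let $g$ be uniform on $\{u,v\}$, and let $h(w)=w'(u+v)/2$. At both points, $g'R-h(R)=(u-v)'\Delta/4>0$, so the test always rejects. For any fixed $w$, it rejects with probability at most $1/2$.

**The factor two in Proposition 3.** Let $J\ge3$ be odd, $S$ the identity matrix, $b=0$, and $g$ uniform on $\{-1,1\}^J$. Let $K$ be the circulant matrix whose first row is $0$, followed by $(J-1)/2$ entries $1$ and $(J-1)/2$ entries $-1$. It is skew-symmetric and $K\iota=0$, where $\iota$ is the vector of ones. The outcomes $Y(v)=\iota+\varepsilon Kv$ satisfy $H_0$.

For small $\varepsilon>0$, the statistic $g^{*\prime}R$ ranks sign vectors first by their sum. Let $v^{(j)}$ be $\iota$ with its $j$th sign changed. Then $v^{(l)\prime}Kv^{(j)}=4K_{lj}$. So, when $g=v^{(j)}$, the sign vectors at least as extreme as $g$ are $\iota$, $g$ itself, and $(J-1)/2$ of the other $v^{(l)}$.

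Under full enumeration, the $p$-value is therefore at most $\alpha=(J+3)2^{-J-1}$ at $\iota$ and at every $v^{(j)}$. The rejection probability is at least $(J+1)2^{-J}=2\alpha(J+1)/(J+3)$, and its ratio to $\alpha$ tends to 2. The Monte Carlo test approaches the same ratio for large $L$ and slightly larger $\alpha$.

**The average effect in Remark 3.** This is a standard hidden-outlier construction. Let $S$ be the identity matrix, $X=Z$, and $g$ uniform on $\{-1,1\}^J$. Take any linear model with average effect $\beta$. Form two new models by subtracting $J(\beta-b)(g_1-1)$, or $J(\beta-b)(g_1+1)$, from $Y_1$. Both have average effect $b$. The first yields the original data when $g_1=1$, and the second does so when $g_1=-1$. A test with level $\alpha$ under both therefore rejects with probability at most $2\alpha$ in the original model.
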